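# A Short Proof of the Regret Bounds for Posterior-UCB with a Misspecified Value Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPICE controller of Berkes et al. (2026) combines a pretrained Gaussian prior with test-time evidence and acts by a posterior-UCB rule. Its regret theorems, for bandits and for finite-horizon MDPs, say that a wrong prior costs only an additive constant. We prove both from two elementary lemmas. The key observation is that a wrong prior multiplies the Gaussian tail bound of the posterior by a constant and leaves the exponent unchanged. The only probabilistic tool is Chernoff's method. All constants are explicit, and the leading bandit constant improves from 32 to 8. The MDP bound holds as stated, with constants independent of the number of episodes, but an example shows that it is not a minimax bound.

## 1 Introduction

In-context reinforcement learning adapts a pretrained agent to a new task without changing its weights. SPICE (Berkes et al., 2026) does this by treating the output of a value ensemble as a Gaussian prior. Its main theorem bounds the regret over $K$ bandit rounds by

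$$
\sum_{a\ne\star}\Big(\frac{32\sigma^2\log K}{\Delta_a^2}+4N_a^{\rm pri}\,|\mu_a^{\rm pri}-\mu_a|\Big)+O(1), \tag{1}
$$

where $\Delta_a\le1$ is the gap of arm $a$ and $N_a^{\rm pri}$ is the weight of its prior. Their appendix states the stronger form with $\Delta_a$ in place of $\Delta_a^2$. A second theorem bounds the regret over $K$ episodes of an MDP by

$$
O\big(H\sqrt{SAK}\big)+\sum_{s,a}O\big(N^{\rm pri}_{s,a}\,|\mu^{\rm pri}_{s,a}-Q_\star(s,a)|\big), \tag{2}
$$

with constants independent of $K$.

A proof faces three obstacles. First, the posterior interval is narrower than the usual interval around the empirical mean. Second, the bandit schedule $\sqrt{2\log t}$ gives a Chernoff bound of $1/t$, which is not summable. Third, a prior that underrates the best arm can keep that arm from being played, so one cannot assume that its bias decays.

We handle the first and third obstacles with one line of algebra (Lemma 1), and the second by keeping a cross term in the exponent. A count of overestimates (Lemma 2) then finishes both proofs. The argument never tracks how the bias decays or how often the best arm is played.

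## 2 Related Work

**The original analysis.** Berkes et al. (2026) use seven lemmas, which separate the posterior error into noise and bias and carry both through the regret calculation. We use none of them, and some of their steps need repair. Their Lemma 2 uses $\sigma^2/n\le v^{\rm post}$, whereas the reverse inequality holds. Their bandit proof assumes that the best arm is played often. The constants in their Lemmas 6 and 7 grow with $K$.

**Informative priors.** The closest earlier result is Theorem 3 of Srivastava et al. (2015), which treats the same posterior with Gaussian rewards. It requires an exploration rate that increases with the prior pseudo-count, so it does not cover the schedule behind (1). It also distinguishes four cases according to the signs of the prior errors. The exponential cost of underrating the best arm already appears in their bound. Measuring prior error in the prior's own precision is also familiar from ridge confidence sets (Abbasi-Yadkori et al., 2011).

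**UCB without a prior.** Splitting rounds according to whether the best arm's index falls a little below its mean is standard; see Lattimore & Szepesvári (2020, Chapter 8) and Honda (2019). Our Lemma 2 adapts the counting step of those proofs. That an exploration level of exactly $\log t$ can suffice is known from Katehakis & Robbins (1995) and Honda (2019). Writing MDP regret as a sum of action gaps is also standard (Burnetas & Katehakis, 1997; Simchowitz & Jamieson, 2019). Our contribution is to show that these arguments absorb an arbitrary Gaussian prior through Lemma 1, with the schedule unchanged.

## 3 Posterior-UCB: The Prior as Pseudo-Observations

Fix $\sigma>0$. Each action $a$ has an unknown value $\mu_a$ and a fixed prior $\mathcal N(\mu_a^{\rm pri},v_a^{\rm pri})$ with $v_a^{\rm pri}>0$. Write $x_+=\max(x,0)$.

**Definition 1 (Posterior index).** Put $N_a^{\rm pri}=\sigma^2/v_a^{\rm pri}$. After observations $y_1,\dots,y_n$ of action $a$, its index at level $\beta\ge0$ is

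$$
U_a(n,\beta)=\frac{N_a^{\rm pri}\mu_a^{\rm pri}+y_1+\dots+y_n}{N_a^{\rm pri}+n}+\frac{\sigma\beta}{\sqrt{N_a^{\rm pri}+n}}.
$$

This is the posterior mean plus $\beta$ posterior standard deviations.

**Definition 2 (Costs of a prior).** The costs of overrating and of underrating action $a$ are, respectively,

$$
W_a=N_a^{\rm pri}\,(\mu_a^{\rm pri}-\mu_a)_+,
\qquad
D_a=\exp\Big(\frac{(\mu_a-\mu_a^{\rm pri})_+^2}{2v_a^{\rm pri}}\Big).
$$

Only suboptimal actions will contribute $W_a$, and only optimal actions will contribute $D_a$.

## 4 Regret Bounds of the Posterior-UCB Controller

### 4.1 Bandit Setting

There are finitely many arms. Fix a best arm $\star$ and put $\Delta_a=\mu_\star-\mu_a$. Let $n_{a,t}$ count the pulls of $a$ in the first $t$ rounds. In round $t$ the controller plays

$$
a_t\in\arg\max_a U_a(n_{a,t-1},\beta_t),\qquad \beta_t=\sqrt{2\log t},
$$

and observes $\mu_{a_t}+\varepsilon_t$. We assume

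$$
\mathbb E\big[e^{\lambda\varepsilon_t}\mid\text{history up to the choice of }a_t\big]\le e^{\lambda^2\sigma^2/2}
\qquad\text{for all }\lambda\in\mathbb R. \tag{3}
$$

This includes independent, centred, $\sigma$-sub-Gaussian noise.

**Theorem 1 (Regret with warm start in bandits).** *For every prior and every $K\ge1$,*

$$
\mathbb E\Big[\sum_{t=1}^K\Delta_{a_t}\Big]\le
\sum_{a:\Delta_a>0}\Big(\frac{8\sigma^2\log K}{\Delta_a}+4W_a\Big)
+3D_\star\sum_{a:\Delta_a>0}\Delta_a\Big(1+\frac{16\sigma^2}{\Delta_a^2}\Big)^2 .
$$

The proof is in Appendix A. The last term depends neither on $K$ nor on the priors of the suboptimal arms. When $\Delta_a\le1$, the theorem therefore implies both forms of (1). It also gives the two corollaries of Berkes et al.

**Corollary 1 (Calibrated and weak priors).** *If all prior means are correct, the bound holds with $W_a=0$ and $D_\star=1$. For arbitrary fixed prior means, the bound tends to that same value as the prior variances tend to infinity.*

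### 4.2 Extension to Markov Decision Processes

Consider an MDP with $S$ states, $A$ actions, rewards in $[0,1]$, horizon $H$ and discount $\gamma\in[0,1]$. It is run for $K$ episodes, or $T=KH$ steps. With $\pi_k$ the policy of episode $k$, put

$$
\mathrm{Regret}_K=\sum_{k=1}^K\big(V_\star(s_1^k)-V_{\pi_k}(s_1^k)\big),
\qquad
\Delta_{s,a}=V_\star(s)-Q_\star(s,a)\in[0,H].
$$

**Definition 3 (MDP controller).** Each visit to $(s,a)$ produces a TD target. The index $U_{s,a}$ is given by Definition 1, with $\sigma=\sigma_Q$ and with the targets of all earlier visits to $(s,a)$ as observations. The controller plays an action of largest index at the current state, at level $\beta=C_\beta\sqrt{\log(SAT)}$.

This is the posterior analysed in Appendix C of Berkes et al. As there, optimal values carry no separate step index, and the targets of earlier visits are available when a state is revisited. Both conventions hold automatically if the state records the step and targets stop at the end of the episode. We also keep their assumption on the targets.

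**Assumption 1 (TD evidence).** Given the history up to the choice of $(s_t,a_t)$, the target minus $Q_\star(s_t,a_t)$ is centred and $\sigma_Q$-sub-Gaussian, where $\sigma_Q^2\le c_HH$.

Define $W_{s,a}$ and $D_{s,a}$ by Definition 2, with true value $Q_\star(s,a)$. Fix an optimal action $\star(s)$ in each state, and put $W=\sum_{s,a}W_{s,a}$ and $D=\max_sD_{s,\star(s)}$.

**Theorem 2 (Regret with warm start in finite-horizon MDPs).** *Let Assumption 1 hold and fix $C_\beta\ge2$. For every $\eta\ge0$,*

$$
\mathbb E[\mathrm{Regret}_K]\le \eta T+\sum_{(s,a):\Delta_{s,a}>\eta}\frac{4\sigma_Q^2(\beta^2+8)}{\Delta_{s,a}}+4W+H(SA+D). \tag{4}
$$

*In particular, there is a constant $C$ independent of $K$ such that*

$$
\mathbb E[\mathrm{Regret}_K]\le C\,H\sqrt{SAK}+4W, \tag{5}
$$

*and, with no dependence on the gaps,*

$$
\mathbb E[\mathrm{Regret}_K]\le 4H\sqrt{c_H\,SAK\,(\beta^2+8)}+4W+H(SA+D). \tag{6}
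$$

The proof is in Appendix B. Bound (5) implies (2). Its hypothesis is weaker than the original condition $C_\beta\ge2(1+\max_{s,a}N^{\rm pri}_{s,a})^{1/2}$. Bound (6) displays the logarithmic factor that the original proof absorbs into a constant.

## 5 Discussion

Three examples show what the constants must depend on. Each has one state, two actions, $H=1$, deterministic rewards and $\sigma=\sigma_Q=1$. The target is the reward, so Assumption 1 holds.

**The remainder in (1) depends on the best arm's prior.** Take rewards $(1,\frac12)$, prior means $(0,\frac12)$ and prior variances $v$, so that $D_\star=e^{1/(2v)}$. The second index is always at least $\frac12$. Until the first arm is pulled, its index is $\sqrt{2v\log t}$, which is below $\frac12$ for $t<D_\star^{1/4}$. The regret is thus $K/2$ for every $K<D_\star^{1/4}$, although the warm-start sum in (1) is zero.

**The constants in (2) depend on the prior.** Keep these rewards, and take prior means $(-\beta,\frac12)$ with unit variances. The first index stays at $0$, so the regret is $K/2$. The warm-start sum in (2) is only $1+\beta=O(\sqrt{\log K})$.

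**The constants in (2) depend on the MDP.** Take standard normal priors and rewards $(\Delta,0)$, where $\Delta=\beta/(2\sqrt K)$ and $K$ is large. Suppose the second action is played at most $K/4-1$ times. Its index is then always at least $2\beta/\sqrt K$. At the last play of the first action, the first index is at most

$$
\Delta+\frac{\beta}{\sqrt{3K/4}}<\frac{2\beta}{\sqrt K},
$$

a contradiction. Hence the regret exceeds $\Delta(K/4-1)$, which has order $\sqrt{K\log K}$. So (2) cannot hold uniformly over MDPs, and the dependence on $K$ in (6) is sharp. Kalvit & Zeevi (2021) establish the same phenomenon for ordinary UCB.

Like the original theorems, ours concern a fixed prior and evidence kept separately for each action or state-action pair. Assumption 1 is strong, since it makes each state a bandit problem. We do not show that learned TD targets satisfy it.

## 6 Conclusion

An overrated suboptimal action costs at most $4W_a$ in the regret bound. An underrated optimal action multiplies the bound on the probability of a low index by $D_a$. These two facts give both regret theorems for SPICE.

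# Appendix

## A Proof of Theorem 1

**Proof Overview.** A suboptimal arm is pulled only if the best arm's index is too low or its own index is too high. Lemma 1 controls the first event and Lemma 2 the second.

**Notation.** Fix an arm $a$. Write $N=N_a^{\rm pri}$, $\delta=\mu_a^{\rm pri}-\mu_a$ and $w=N+n$. Let $Z_n$ be the total noise in its first $n$ pulls, where a pull that never happens contributes zero. Then

$$
U_a(n,\beta)=\mu_a+\frac{N\delta+Z_n+\sigma\beta\sqrt w}{w}, \tag{7}
$$

and we use this formula to define the index for every $n\ge0$.

If the $n$-th pull occurs in round $t$, both this fact and $Z_{n-1}$ are known before $\varepsilon_t$ is drawn. If it never occurs, $Z_n=Z_{n-1}$. So (3) and induction on $n$ give

$$
\mathbb E\,e^{\lambda Z_n}\le e^{\lambda^2\sigma^2n/2}\qquad(\lambda\in\mathbb R). \tag{8}
$$

We also use $\sum_{n\ge1}e^{-\kappa n}\le1/\kappa$ for $\kappa>0$.

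**Lemma 1 (A wrong prior costs a constant factor).** *For all $n\ge0$ and $x\ge0$,*

$$
\Pr\big(U_a(n,x)\le\mu_a\big)\le D_a\,e^{-x^2/2}.
$$

*Proof.* For $\lambda\ge0$, the AM–GM inequality gives

$$
-\lambda N\delta\le\frac{N(-\delta)_+^2}{2\sigma^2}+\frac{\lambda^2\sigma^2N}{2}=\log D_a+\frac{\lambda^2\sigma^2N}{2}.
$$

With (8), this yields $\mathbb E\,e^{-\lambda(N\delta+Z_n)}\le D_a\,e^{\lambda^2\sigma^2w/2}$. By (7), the event in question is $-(N\delta+Z_n)\ge\sigma x\sqrt w$. Apply Markov's inequality with $\lambda=x/(\sigma\sqrt w)$. ∎

**Lemma 2 (Counting overestimates).** *Suppose $\Delta=\Delta_a>0$. Let $M_a(\beta)$ be the number of $n\ge0$ with $U_a(n,\beta)\ge\mu_a+3\Delta/4$. Then*

$$
\Delta\,\mathbb E M_a(\beta)\le\frac{4\sigma^2(\beta^2+8)}{\Delta}+4W_a+\Delta .
$$

*Proof.* Put $L=4W_a/\Delta+4\sigma^2\beta^2/\Delta^2$. By AM–GM, $\sigma\beta\sqrt w\le w\Delta/4+\sigma^2\beta^2/\Delta$. So by (7), every counted $n$ satisfies

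$$
Z_n\ \ge\ \frac{w\Delta}{2}-W_a-\frac{\sigma^2\beta^2}{\Delta}\ \ge\ \frac{n\Delta}{2}-\frac{L\Delta}{4}.
$$

At most $L+1$ integers lie in $[0,L]$. For $n>L$ the display forces $Z_n\ge n\Delta/4$. By (8) and Markov's inequality with $\lambda=\Delta/(4\sigma^2)$, this has probability at most $e^{-n\Delta^2/(32\sigma^2)}$. Summing over $n$ gives $\mathbb EM_a(\beta)\le L+1+32\sigma^2/\Delta^2$. ∎

**Proof of Theorem 1.** Fix $a$ with $\Delta_a>0$ and put $c=\Delta_a/(4\sigma)$. Call round $t$ *low* if

$$
U_\star(n_{\star,t-1},\beta_t)<\mu_\star-\Delta_a/4,
$$

and let $B$ be the number of low rounds. If $a$ is pulled in a round $t\le K$ that is not low, then

$$
U_a(n_{a,t-1},\beta_K)\ge U_a(n_{a,t-1},\beta_t)\ge\mu_a+3\Delta_a/4.
$$

Different pulls of $a$ have different counts $n_{a,t-1}$. Hence $n_{a,K}\le M_a(\beta_K)+B$.

It remains to bound $\mathbb EB$. A low round with $n_{\star,t-1}=0$ has $\sqrt{2v_\star^{\rm pri}\log t}<\mu_\star-\mu_\star^{\rm pri}$, so $t<D_\star$. A low round with $n_{\star,t-1}=n\ge1$ has $U_\star(n,\beta_t+c\sqrt n)\le\mu_\star$, because raising the level by $c\sqrt n$ raises the index by at most $c\sigma=\Delta_a/4$. By Lemma 1, this has probability at most

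$$
D_\star\, e^{-(\beta_t+c\sqrt n)^2/2}\le D_\star\cdot\frac{e^{-c\beta_t}}{t}\cdot e^{-c^2n/2}.
$$

The last factor sums over $n\ge1$ to at most $2c^{-2}$. The middle factor decreases in $t$, so comparison with an integral and the substitution $u=\sqrt{2\log t}$ give

$$
\sum_{t\ge1}\frac{e^{-c\beta_t}}{t}\le1+\int_0^\infty ue^{-cu}\,du=1+c^{-2}.
$$

Therefore

$$
\mathbb EB\le D_\star\big(1+2c^{-2}(1+c^{-2})\big)\le2D_\star(1+c^{-2})^2 .
$$

Now apply Lemma 2, with $\beta_K^2=2\log K$ and $c^{-2}=16\sigma^2/\Delta_a^2$:

$$
\Delta_a\,\mathbb E\,n_{a,K}\le\frac{8\sigma^2\log K}{\Delta_a}+4W_a+\Delta_a(1+2c^{-2})+2D_\star\Delta_a(1+c^{-2})^2 .
$$

Since $D_\star\ge1$, the last two terms total at most $3D_\star\Delta_a(1+c^{-2})^2$. Summing over $a$ proves the theorem. ∎

## B Proof of Theorem 2

**Proof Overview.** Each pair $(s,a)$ is an arm of value $Q_\star(s,a)$ whose observations are its targets. Assumption 1 gives (8) by the same induction. Lemmas 1 and 2 use only (7) and (8), so they apply to every pair.

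**Proof.** Within an episode, with terminal value zero, the Bellman equation gives

$$
\mathbb E\,\Delta_{s_h,a_h}=\mathbb E\big[V_\star(s_h)-r_h-\gamma V_\star(s_{h+1})\big].
$$

Multiply by $\gamma^{h-1}$ and sum over $h$. The right side telescopes to the expected regret of the episode. Since gaps are nonnegative and $\gamma\le1$,

$$
\mathbb E[\mathrm{Regret}_K]\le\mathbb E\sum_{t=1}^T\Delta_{s_t,a_t}. \tag{9}
$$

Let $G$ be the event that $U_{s,\star(s)}(n,\beta)>V_\star(s)$ for all $s$ and all $0\le n<T$. Lemma 1 and $C_\beta\ge2$ give

$$
\Pr(G^c)\le ST\cdot D\,(SAT)^{-2}\le D/T.
$$

The sum in (9) is at most $HT$, so $G^c$ contributes at most $HD$.

On $G$, every action played at a state $s$ has index above $V_\star(s)=Q_\star(s,a)+\Delta_{s,a}$. A suboptimal pair is therefore visited at most $M_{s,a}(\beta)$ times. Pairs with gap at most $\eta$ contribute at most $\eta T$ in total. Applying Lemma 2 to the other pairs, and using $\sum_{s,a}\Delta_{s,a}\le HSA$, proves (4).

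For (5), take $\eta=0$. Apart from $4W$, the right side of (4) is then $C'+C''\log K$, with $C',C''\ge0$ independent of $K$. This is at most $(C'+C'')H\sqrt{SAK}$.

For (6), take $\eta=2\sigma_Q\sqrt{SA(\beta^2+8)/T}$. The first two terms of (4) then total at most $4\sigma_Q\sqrt{SAT(\beta^2+8)}$, and $\sigma_Q^2T\le c_HH^2K$. ∎
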